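# THE TRUST REGION AFFINE ALGORITHM CAN NEED $m^{1/(n-1)}$ ITERATIONS ON RANDOM POLYTOPES OF FIXED DIMENSION $n\ge 4$, WHATEVER THE STEP RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We apply the trust region affine algorithm of Bonnans and Bouhtou, with variable radii and linesearch, to the polytope bounded by $m$ independent uniform tangent hyperplanes to the unit ball of $\mathbb R^n$. Here $n\ge4$ is fixed and $m\to\infty$. Suppose that the quadratic cost has a unique minimizer on the ball, with nonzero gradient. Then, from an open set of starting points and with probability tending to one, a small fixed accuracy requires at least a constant times $m^{1/(n-1)}$ iterations, however the radii and steps are chosen. This is the average order of the shadow vertex simplex method. For a generic cost with small Hessian, the bound holds from the centre of the ball if the radii are $o(\sqrt m)$. For a linear cost, it holds from almost every point of the ball that is better than the centre, and its order is attained by steps chosen with full knowledge of the data. In dimensions two and three, for a linear cost, a number of iterations independent of $m$ is enough.*

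Keywords: Interior points, affine scaling, trust region, lower bounds, random polytopes.

**Résumé.** – *Nous appliquons l'algorithme affine à région de confiance à un polytope limité par $m$ hyperplans aléatoires uniformes tangents à la boule unité, en dimension fixée $n\ge4$. Si le coût quadratique a sur la boule un unique minimum, de gradient non nul, il existe un ouvert de points initiaux depuis lesquels, avec une probabilité tendant vers un, tout choix des rayons et des pas demande $\Omega(m^{1/(n-1)})$ itérations pour atteindre une petite précision fixée. Pour un coût linéaire cet ordre est exact, et la restriction $n\ge4$ est nécessaire.*

Mots clés : Points intérieurs, mise à l'échelle affine, bornes inférieures, polytopes aléatoires.

## 1. INTRODUCTION

The affine scaling method of Dikin [9] was carried over to quadratic programming by Ye and Tse [18], who minimize the cost exactly on an ellipsoid inscribed in the feasible set. Monteiro and Tsuchiya [13] proved its convergence for degenerate convex problems, and Tseng [16] proved linear convergence of the cost for nonconvex ones.

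Bonnans and Bouhtou [3] studied an extended algorithm in which the radius may exceed one and a linesearch follows the trust region step. Their asymptotic rate involves only the number of constraints active at the limit. On random test problems they also observed that the iteration count varies little with the number $m$ of inequality constraints, unlike that of active set methods. It is natural to ask whether well chosen radii and steps give a bound that is nearly independent of $m$, at least on average.

Lower bounds for interior point methods usually rest on constructed examples. Megiddo and Shub [12] showed that affine scaling trajectories started near the boundary can imitate the simplex method. Powell [14] placed $m$ tangents around a circle so that Karmarkar's algorithm takes about $m/20$ iterations. Todd and Ye [15] and Allamigeon *et al.* [1] gave lower bounds for primal-dual methods. Ferris and Philpott [10] considered affine scaling with infinitely many constraints. Closest to our subject, Vanderbei [17] analysed a planar semi-infinite linear program. There each fixed step fraction fails from some starting points, but the continuous trajectories reach the optimum, so the failure can be avoided by changing the steps.

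A standard average case model takes constraints $a_j^tx\le1$ with the $a_j$ independent and uniform on the unit sphere of $\mathbb R^n$. For fixed $n$, Borgwardt [5, 6] showed that shadow vertex paths have average length of order $m^{1/(n-1)}$. Borgwardt and Huhn [7] gave a lower bound for all pivot rules, and Bonnet *et al.* [4] proved that the combinatorial diameter has order $m^{1/(n-1)}$. Huhn and Borgwardt [11] gave an average upper bound for an interior point method. The lower bounds in this model use the shortness of the edges. They do not apply to a method that can cross the polytope in one step.

Our purpose is to prove that, for $n\ge4$, the extended algorithm of [3] is nevertheless subject to the lower bound $m^{1/(n-1)}$, for the costs and starting points described in Theorem 2.1. The bound covers all choices of radii and steps at once, even those made with knowledge of the solution. We know of no earlier result of this kind. The iterates are driven into a thin layer along the boundary before they approach the solution, and in this layer the search direction never points substantially inwards.

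Section 2 contains the lower bound. In section 3 we show that its order is exact for linear costs. Section 4 treats dimensions two and three, discusses the hypotheses, and returns to the results of [3].

## 2. THE RANDOM PROBLEM AND THE LOWER BOUND

Let $f(x):=c^tx+\frac12x^tQx$, with $Q$ symmetric and possibly indefinite. Let $a_1,\dots,a_m$ be independent, with the uniform distribution $\sigma$ on the unit sphere $S$ of $\mathbb R^n$. The problem is

$$\min f(x);\qquad z_j(x):=1-a_j^tx\ge0,\quad j=1,\dots,m.\tag{P}$$

Its feasible set $F$ contains the unit ball. On the interior $\mathring F$ we define

$$M(x):=\sum_{j=1}^m\frac{a_ja_j^t}{z_j(x)^2}.$$

Algorithm 2 of [3], written for inequality constraints as in section 4 of that paper, is the following.

**Algorithm**

0) Take $x^0\in\mathring F$ and $\delta\in(0,1)$; $k\leftarrow0$.

1) Choose $\delta_k>\delta$ and a solution $\hat x^{k+1}$ of
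$$\min f(x);\qquad (x-x^k)^tM(x^k)(x-x^k)\le\delta_k^2,$$
subject only to the requirement $\hat x^{k+1}\in\mathring F$.

2) Set $d^k:=\hat x^{k+1}-x^k$ and choose $\gamma_k\ge1$ with $x^k+\gamma_kd^k\in\mathring F$. Let $\rho_k$ minimize $f(x^k+\rho d^k)$ on $[1,\gamma_k]$, and set $x^{k+1}:=x^k+\rho_kd^k$.

3) $k\leftarrow k+1$; go to 1).

A *run* is any sequence obtained in this way. Put $g^k:=\nabla f(\hat x^{k+1})$. The optimality condition in step 1) is $g^k+\nu_kM(x^k)d^k=0$ with $\nu_k\ge0$. Hence, when $g^k\ne0$,

$$x^{k+1}=x^k-\alpha_kM(x^k)^{-1}g^k,\qquad\alpha_k>0.\tag{2.1}$$

We denote by $N_\varepsilon(x^0)$ the least $k$ such that some run from $x^0$ satisfies $f(x^k)\le\inf_Ff+\varepsilon$. Thus the best run is selected after the $a_j$ have been drawn.

The data $n$, $f$, $\delta$ and $x^0$ are fixed, with $\|x^0\|<1$, while $m\to\infty$. We write "w.h.p." for "with probability tending to one". The letters $\kappa$ and $C$ denote positive constants independent of $m$, which may change from line to line. The point $x^0$ is called *slow* if there are $\varepsilon,\kappa>0$ such that

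$$N_\varepsilon(x^0)\ge\kappa\,m^{1/(n-1)}\qquad\text{w.h.p.}$$

We use two hypotheses:

$$f\text{ has a unique minimizer }x^*\text{ on the closed unit ball, and }\nabla f(x^*)\ne0;\tag{A1}$$

$$c\ne0\quad\text{and}\quad\|Q\|\le\|c\|/10.\tag{A2}$$

Under either of them, a minimizer $x^*$ on the ball lies on $S$ and satisfies $\nabla f(x^*)=-\nu^*x^*$ with $\nu^*>0$. Under (A2) we have $\nu^*\ge\|c\|-\|Q\|>\|Q\|$, so that $f(x)+\nu^*\|x\|^2/2$ is strictly convex. Hence (A2) implies (A1).

A unit vector $v\perp x^*$ is called *admissible* if

$$Qv=\lambda v+qx^*\quad\text{for some }\lambda\in\mathbb R,\ q\ge0.\tag{2.2}$$

Diagonalizing the quadratic form of $Q$ on $(x^*)^\perp$ and choosing signs, we obtain an orthonormal basis of $(x^*)^\perp$ made of admissible vectors.

THEOREM 2.1: *Let $n\ge4$.*

(i) *Under* (A1), *there is an open set of slow points whose closure contains $x^*$.*

(ii) *Under* (A2), *$x^0$ is slow whenever $c^tx^0<-\|Q\|\,\|x^0\|$ and $v^tx^0>0$ for some admissible $v$. In particular, if $Q=0$, every $x^0$ with $c^tx^0<0$ that is not a multiple of $c$ is slow.*

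(iii) *Assume* (A2) *and that $c$ is not an eigenvector of $Q$. Let $\Delta_m=o(\sqrt m)$. Then the centre $x^0=0$ is slow for the runs with $\delta_k\le\Delta_m$ for all $k$. No restriction is placed on the $\gamma_k$.*

We measure the depth of a point by

$$w(x):=\sqrt{\max(1-\|x\|^2,0)}.$$

The theorem rests on the next proposition.

PROPOSITION 2.1: *Let $n\ge4$ and $\tau,\eta>0$. There are $\bar w\in(0,1/2]$ and $\kappa>0$ such that w.h.p. the following holds. Let $x^0,\dots,x^N$ be any points of $\mathring F$ satisfying* (2.1), *for any vectors $g^k$ such that*

$$-(x^k)^tg^k\ge\tau\|g^k\|>0,\qquad0\le k<N.\tag{2.3}$$

*If $w(x^0)\le\bar w$ and $\|x^N-x^0\|\ge\eta$, then $N\ge\kappa\,m^{1/(n-1)}$.*

Its proof needs two lemmas. Put $h:=m^{-1/(n-1)}$. For $u\in S$ let

$$D(u,r):=\{a\in S;\ \|a-u\|\le r\},\qquad J(u,r):=\{j;\ a_j\in D(u,r)\},$$

$$T(u,r):=\sum_{j\in J(u,r)}\big(a_j-(a_j^tu)u\big).$$

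We have $\kappa r^{n-1}\le\sigma(D(u,r))\le Cr^{n-1}$ for $0\le r\le2$. The cap $D(u,r)$ is called *regular* if

$$\tfrac12m\,\sigma(D(u,r))\le\operatorname{card}J(u,r)\le2m\,\sigma(D(u,r)),\qquad\|T(u,r)\|\le h\operatorname{card}J(u,r).$$

Let $R(u)$ be the supremum of the $r\in[h,2]$ for which $D(u,r)$ is not regular, with $R(u):=h$ if there is none. Each term of $T(u,r)$ has norm at most $r$. Distinguishing the cases $r\le R(u)$ and $r>R(u)$, we get

$$\|T(u,r)\|\le R(u)\operatorname{card}J(u,r)\qquad\text{for all }r\in[0,2].\tag{2.4}$$

LEMMA 2.1: *Let $n\ge4$.*

(i) *W.h.p., $R(u)\le Ch\log m$ for all $u\in S$.*

(ii) *Given $\Lambda\ge1$ and $\eta>0$, there is $\kappa>0$ such that w.h.p. every sequence $u_1,\dots,u_L$ in $S$ with*
$$\|u_{i+1}-u_i\|\le\Lambda\big(R(u_i)+R(u_{i+1})\big)\quad(i<L),\qquad\|u_L-u_1\|\ge\eta,$$
*satisfies $L\ge\kappa/h$.*

For (ii) we use a union bound over discretized paths, an idea that Bonnet *et al.* [4] use for the diameter.

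*Proof:* The sample is a Poisson process of intensity $m\sigma$ conditioned to have $m$ points, an event of probability at least $\kappa/\sqrt m$. We may therefore work with the Poisson process, provided that we multiply the final failure probabilities by $C\sqrt m$.

For $p\in S$ and an integer $s\ge1$, let $E(p,s)$ be the event that some cap $D(u,r)$ with $\|u-p\|\le h$ and $sh\le r\le\min(2,(s+1)h)$ is not regular. It depends only on the points in $D_0:=D(p,(s+2)h)$. We claim that

$$\Pr E(p,s)\le Ce^{-\kappa s}.\tag{2.5}$$

We may assume $sh\le2$. Then $m\sigma(D_0)$ is of order $s^{n-1}$, and each cap in question has measure at least $\kappa_0\sigma(D_0)$, with $\kappa_0>0$ depending only on $n$. Except with probability $2e^{-\kappa s^{n-1}}$, the number $K$ of points in $D_0$ lies between $\frac45m\sigma(D_0)$ and $\frac65m\sigma(D_0)$. Given $K$, these points are independent and uniform in $D_0$.

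We apply the Vapnik–Chervonenkis inequality [8, chapters 12 and 13] in the following form. For $K$ independent points of $\mathbb R^n$ with a common law, except with probability $8(K+1)^{2n+2}e^{-K\beta^2/32}$, the empirical frequency of every intersection of two half-spaces is within $\beta$ of its probability. Take $\beta:=\kappa_0/(5s)$. Then $K\beta^2\ge\kappa s^{n-3}\ge\kappa s$, so the exceptional probability is at most $Ce^{-\kappa s}$.

Outside these exceptional events, each cap in question satisfies

$$\left(\tfrac45\right)^2\le\frac{\operatorname{card}J(u,r)}{m\sigma(D(u,r))}\le\left(\tfrac65\right)^2,\qquad\operatorname{card}J(u,r)\ge\tfrac45\kappa_0K.$$

Moreover, for a unit vector $e\perp u$,

$$e^tT(u,r)=\int_0^r\Big(\operatorname{card}\{j\in J(u,r);\ a_j^te>\theta\}-\operatorname{card}\{j\in J(u,r);\ a_j^te<-\theta\}\Big)d\theta.$$

The two parts of the cap that appear here have equal measure, by reflection. Hence $e^tT(u,r)\le2r\beta K\le\frac45\kappa_0hK\le h\operatorname{card}J(u,r)$. The cap is regular, and (2.5) is proved.

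Let $U$ be a maximal $h$-separated subset of $S$. It has at most $Cm$ points, and at most $C\theta^{n-1}$ in any ball of radius $\theta h$, $\theta\ge1$. For $p\in U$, call the pair $(p,s)$ *marked* if $s=1$ or $E(p,s)$ occurs. This has probability at most $Ce^{-\kappa s}$. By the definition of $R$, to each $u\in S$ corresponds a marked pair with

$$\|u-p\|\le h,\qquad R(u)\le(s+1)h.\tag{2.6}$$

A union bound over the pairs with $s\ge C\log m$, for $C$ large, proves (i).

To prove (ii), attach to $(p,s)$ the closed ball with centre $p$ and radius $3\Lambda sh$, which contains $D(p,(s+2)h)$. By (2.6), the ball corresponding to $u_i$ contains $u_i$ and meets the ball corresponding to $u_{i+1}$. Take a shortest path from the first ball to the last in their intersection graph. It gives marked pairs $(p_1,s_1),\dots,(p_l,s_l)$, with $l\le L$, such that

- consecutive balls meet;
- nonconsecutive balls are disjoint;
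- $\sum_is_i\ge\eta/(6\Lambda h)$.

Fix a sequence of pairs with these three properties. The events "$(p_i,s_i)$ is marked" are independent for odd $i$, and also for even $i$. So all of them occur with probability at most $\prod_i(Ce^{-\kappa s_i})^{1/2}$. Given the $s_i$, the number of choices of the $p_i$ is at most

$$Cm\prod_{i\ge2}C(s_{i-1}+s_i)^{n-1}\le m\prod_{i\ge1}Cs_i^{2n-2}.$$

The probability that such a marked sequence of length $l$ exists is therefore at most

$$m\,e^{-\kappa\eta/(24\Lambda h)}\Big(\sum_{s\ge1}Cs^{2n-2}e^{-\kappa s/4}\Big)^l.$$

The series converges. If $\kappa'>0$ is small enough, the sum of these bounds over $l\le\kappa'/h$ is $o(m^{-1/2})$. □

We extend $R$ by $R(x):=R(x/\|x\|)$ and $R(0):=h$. By Lemma 2.1 (i), we may assume that $R$ is uniformly small. Regular caps contain sample points, so for $x\ne0$ some $a_j$ lies within $R(x)$ of $x/\|x\|$. If $x\in F$, this gives $\|x\|(1-R(x)^2/2)\le1$. Hence, w.h.p.,

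$$\|x\|^2\le1+2R(x)^2\le1+Ch^2\log^2m\qquad\text{for all }x\in F.\tag{2.7}$$

In particular $\|x\|\le2$ and $z_j(x)\le3$ on $F$. Since $\frac1m\sum_ja_ja_j^t\to I/n$, we also have, w.h.p.,

$$M(x)\succeq\kappa mI\qquad\text{for all }x\in\mathring F.\tag{2.8}$$

LEMMA 2.2: *Let $n\ge4$ and $\tau>0$. There is $C_1\ge1$ such that w.h.p. the following holds for all $x,x'\in\mathring F$ with $x'=x-\alpha M(x)^{-1}g$, $\alpha>0$ and $-x^tg\ge\tau\|g\|>0$.*

(i) *$\|x'-x\|\le C_1\big(w(x)+R(x)+R(x')\big)$ and $w(x')\le w(x)+C_1R(x)$.*

(ii) *If $w(x)\ge C_1R(x)$ and $\|x'\|\le1$, then $\|x'-x\|\le C_1\big(w(x)-w(x')\big)$.*

*Proof:* Write $M,w,R,z_j$ for the values at $x$, and put $u:=x/\|x\|$, $d:=x'-x$, $\ell:=\|d\|$. Decompose

$$Mu=\mu u+b,\qquad\mu:=\sum_j\frac{(a_j^tu)^2}{z_j^2},\qquad b:=\sum_j\frac{a_j^tu}{z_j^2}\big(a_j-(a_j^tu)u\big).$$

We first show that $Mu$ is almost parallel to $u$, however close $x$ is to the boundary. The weights $z_j^{-2}$ and $(1+a_j^tu)z_j^{-2}$ are nonnegative and do not increase with $\|a_j-u\|$. Each of these two families is thus a nonnegative combination of indicators of sets $J(u,r)$. Their difference gives the weights in $b$, so (2.4) yields $\|b\|\le3R\sum_jz_j^{-2}$.

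In this last sum, the indices with $a_j^tu\ge1/4$ contribute at most $16\mu$. The others have $z_j\ge1/2$ and contribute at most $4m$, which is at most $C\mu$ by (2.8). Therefore

$$\|b\|\le CR\mu.\tag{2.9}$$

Next suppose that $w\ge R$. Then $\|x\|<1$ and

$$z_j=1-\|x\|+\tfrac12\|x\|\,\|a_j-u\|^2\ge\tfrac14\max(w,\|a_j-u\|)^2.$$

We have $\operatorname{card}J(u,r)\le Cmr^{n-1}$ for $r>R$. Grouping the $a_j$ in dyadic rings about $u$, and using $n\ge4$, we get

$$\mu\le\sum_jz_j^{-2}\le Cm\sum_{i\ge0,\ 2^iw\le2}(2^iw)^{n-5}\le Cm/w.\tag{2.10}$$

Now multiply $Md=-\alpha g$ by $d$ and by $x$. The first product and (2.8) give $\alpha\|g\|\ge\kappa m\ell$. The second gives

$$\mu\,x^td+\|x\|\,b^td=-\alpha\,x^tg\ge\kappa\tau m\ell.$$

By (2.9) and (2.10), there are constants $\kappa_2,C_2>0$ such that

$$x^td\ge(\kappa_2w-C_2R)\,\ell.\tag{2.11}$$

When $w<R$, this follows from (2.9) alone, after enlarging $C_2$. As $\|x\|^2\ge1-w^2$, we deduce

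$$\|x'\|^2\ge1-w^2+2(\kappa_2w-C_2R)\ell+\ell^2\ge1-w^2-C_2^2R^2+(\ell-C_2R)^2.\tag{2.12}$$

Thus $w(x')^2\le w^2+C_2^2R^2$. Using (2.7) at $x'$, we also get $(\ell-C_2R)^2\le w^2+C_2^2R^2+2R(x')^2$. This proves (i).

If $\kappa_2w\ge2C_2R$ and $\|x'\|\le1$, the first inequality in (2.12) gives
$$\kappa_2w\ell\le w^2-w(x')^2\le2w\,(w-w(x')),$$
which proves (ii). □

*Proof of Proposition 2.1:* Write $w_k:=w(x^k)$ and $R_k:=R(x^k)$. Call $k$ *deep* if $w_k\ge C_1R_k$, and *shallow* otherwise. A deep index has $\|x^k\|<1$ and $R_k\le w_k$.

If $k,\dots,l$ are all deep, Lemma 2.2 (ii) gives $w_l\le w_k$ and $\|x^l-x^k\|\le C_1w_k$. If also $l<N$, Lemma 2.2 (i) then gives

$$\|x^{l+1}-x^k\|\le3C_1w_k+C_1R_{l+1}.\tag{2.13}$$

If $k<N$ is shallow, then $w_{k+1}\le2C_1R_k$ and $\|x^{k+1}-x^k\|\le C(R_k+R_{k+1})$. If in addition $k+1$ is deep, then $R_{k+1}\le2C_1R_k$. Together with (2.13), this shows that two successive shallow indices $k<k'$ satisfy

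$$\|x^{k'}-x^k\|\le C(R_k+R_{k'}).\tag{2.14}$$

Take $\bar w:=\min(1/2,\eta/(9C_1))$. There is a shallow index, since otherwise $\|x^N-x^0\|\le\eta/9$. By the same estimates and Lemma 2.1 (i), the first shallow iterate is within $\eta/3+o(1)$ of $x^0$, and the last one is within $o(1)$ of $x^N$.

Shallow iterates have norm $1+o(1)$. By (2.14), their radial projections on $S$ satisfy the hypotheses of Lemma 2.1 (ii), with a constant $\Lambda$ and with $\eta/2$ in place of $\eta$. So there are at least $\kappa/h$ of them. □

It remains to control the iterates before they reach the depth $\bar w$. Let $a$ be uniform on $S$, with first coordinate $\chi$. For $\|x\|<1$ put

$$H(x):=\mathbb E\,\frac{aa^t}{(1-a^tx)^2},\qquad G(x):=\left(\mathbb E\,\frac{\chi^2}{1-\|x\|^2\chi^2}\right)^{-1},\qquad y(x):=\frac{x}{G(x)}.$$

The matrix $H(x)$ is positive definite. On a compact subset of the open unit ball the terms of $M$ are uniformly Lipschitz, so the law of large numbers gives

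$$M(x)/m\to H(x)\quad\text{in probability, uniformly on such subsets.}\tag{2.15}$$

The map $y$ gives the Legendre coordinates of Bayer and Lagarias [2], in which the continuous trajectories for a linear cost are straight lines. Here it also describes steps of any length.

LEMMA 2.3: (i) *For $n\ge2$, the Jacobian of $y$ is $H$, the function $G$ is concave, and $G$ decreases from $n$ to $\max(n-3,0)$ as $\|x\|$ goes from $0$ to $1$.*

(ii) *Let $n\ge4$, and extend $G$ and $y$ to the closed ball by continuity. If $\|x\|<1$, $\alpha\ge0$, and $x':=x-\alpha H(x)^{-1}g$ satisfies $\|x'\|\le1$, then*
$$y(x')=\omega\,y(x)-s\,g\qquad\text{for some }\omega\ge1,\ s\ge0.$$

*Proof:* (i) Rotations about $x$ and the symmetry $a\mapsto-a$ give $\mathbb E[a/(1-a^tx)]=y(x)$. Differentiating, we obtain $H$. By the Cauchy–Schwarz inequality,

$$G(x)=\min\big\{\mathbb E[(1-\|x\|^2\chi^2)\phi^2];\ \phi\in L^2(\sigma),\ \mathbb E[\chi\phi]=1\big\},$$

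which is a minimum of concave functions of $x$. Clearly $G$ decreases with $\|x\|$, and $G(0)=n$. As $\|x\|\to1$, $1/G$ tends to $\mathbb E[\chi^2/(1-\chi^2)]$. This is the mean of $X_1^2/(X_2^2+\dots+X_n^2)$ for independent standard normal $X_i$. It equals $1/(n-3)$ if $n\ge4$ and is infinite otherwise.

(ii) Let $d:=x'-x$. By (i), $H=I/G-x\nabla G^t/G^2$, so $H(x)d=-\alpha g$ can be written

$$x'=\big(G(x)+\nabla G(x)^td\big)\,y(x)-\alpha G(x)\,g.$$

Divide by $G(x')$, which is positive and, by concavity, at most $G(x)+\nabla G(x)^td$. □

*Proof of Theorem 2.1:* All statements below hold w.h.p., and the terms $o(1)$ are uniform over runs and indices. By (A1), (2.7) and compactness, for each $r>0$ there is $\varepsilon(r)>0$ such that

$$x\in F,\quad f(x)\le f(x^*)+\varepsilon(r)\quad\Longrightarrow\quad\|x-x^*\|<r.\tag{2.16}$$

Since $\inf_Ff\le f(x^*)$, this applies to all $\varepsilon(r)$-optimal points of (P).

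(i) As $\nabla f(x^*)=-\nu^*x^*$, there is $r>0$ such that $-x^t\nabla f(x')\ge\frac12\|\nabla f(x')\|>0$ whenever $x$ and $x'$ are within $r$ of $x^*$. For $\eta>0$, take $\bar w$ from Proposition 2.1 with $\tau=1/2$, and consider the open set

$$\Omega_\eta:=\{x;\ 0<w(x)<\bar w,\ \ f(x)<f(x^*)+\varepsilon(r),\ \ \|x-x^*\|>2\eta\}.$$

Let $x^0\in\Omega_\eta$. The cost at each $x^k$ and $\hat x^{k+1}$ is at most $f(x^0)$, so these points are within $r$ of $x^*$, and (2.1) and (2.3) hold. By (2.16), an $\varepsilon(\eta)$-optimal iterate is at distance at least $\eta$ from $x^0$. Proposition 2.1 shows that $x^0$ is slow. The closure of $\bigcup_\eta\Omega_\eta$ contains a neighbourhood of $x^*$ in $S$.

(ii) and (iii). We scale $f$ so that $\|c\|=1$. In case (ii), put $\bar\psi:=v^tx^0/n$. In case (iii), $x^*$ is not an eigenvector of $Q$, because $c=-(Q+\nu^*I)x^*$. So some admissible $v$ has $q>0$ in (2.2), and we put $\bar\psi:=q^2/(2n)$. In both cases $|\lambda|$ and $q$ are at most $\|Q\|$, and

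$$v^t\nabla f(x)=v^tQ(x-x^*)=\lambda\,v^tx-q\,(1-x^tx^*).\tag{2.17}$$

Choose $\theta$ with $\|Q\|<\theta\le1/5$ such that $x^0$ belongs to the convex cone

$$\mathcal K:=\{x;\ -c^tx\ge\theta\|x\|\}.$$

Set $\tau:=(\theta-\|Q\|)/4$ and $\eta:=\min(\tau,\bar\psi/60)$, and take $\bar w$ from Proposition 2.1. Consider any run. By (2.7), $\|g^k-c\|\le0.11$, so (2.1) holds. Let $\bar k\le\infty$ be the first index with $w(x^k)\le\bar w$.

*a) The recursion up to $\bar k$.* Put $\xi^k:=x^k$ for $k\le\bar k$, with one exception: if $\|x^{\bar k}\|>1$, let $\xi^{\bar k}$ be the point where the segment $[x^{\bar k-1},x^{\bar k}]$ meets $S$. A point $x$ of the discarded part of this segment satisfies $\|x-\xi^{\bar k}\|^2\le\|x\|^2-1=o(1)$.

Since $\hat x^{k+1}\in[x^k,x^{k+1}]$, for $k<\bar k$ this point is within $o(1)$ of some $\zeta^k\in[\xi^k,\xi^{k+1}]$. By (2.15) and Lemma 2.3, the vectors $y^k:=y(\xi^k)$ satisfy

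$$y^{k+1}=\omega_ky^k-s_k\tilde g^k,\qquad\omega_k\ge1,\quad s_k\ge0\qquad(k<\bar k),\tag{2.18}$$

where $\tilde g^k:=mH(x^k)M(x^k)^{-1}g^k=g^k+o(1)=\nabla f(\zeta^k)+o(1)$.

We have $\|\tilde g^k-c\|\le0.11$, so $-\tilde g^k\in\mathcal K$. By induction, $y^k$ and $\xi^k$ belong to $\mathcal K$, and $-c^ty^{k+1}\ge-c^ty^k+0.89\,s_k$. As $\|y^k\|\le1/(n-3)$ and $n/(n-3)\le4$, we obtain

$$\sum_ks_k\le\frac1{0.89\,(n-3)},\qquad\sum_k\beta_k\le0.45,\quad\text{where }\beta_k:=n\|Q\|s_k.\tag{2.19}$$

*b) The component along $v$ persists.* Put $\psi_k:=v^ty^k$. Since $G\le n$, we have $|v^t\zeta^k|\le n\max(|\psi_k|,|\psi_{k+1}|)$. If $\psi_k\ge0$, then (2.17), (2.18) and $q\ge0$ give

$$\psi_{k+1}\ge\psi_k-\beta_k\big(\psi_k+|\psi_{k+1}-\psi_k|\big)-o(1)\,s_k.$$

As $\beta_k\le1/2$, it follows that $\psi_{k+1}\ge(1-2\beta_k)\psi_k-o(1)\,s_k$. By (2.19), $\prod_k(1-2\beta_k)\ge1/10$. Hence, by induction, if $\psi_l\ge\bar\psi$ for some $l$, then

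$$\psi_k\ge\bar\psi/10-o(1)\ge\bar\psi/20\qquad\text{for }l\le k\le\bar k.$$

For these $k$ we have $v^t\xi^k\ge\psi_k$, because $G\ge1$. Since $v\perp x^*$, this implies

$$\|\xi^k-x^*\|\ge3\eta.\tag{2.20}$$

In case (ii) we can take $l=0$.

In case (iii), (2.8) gives $\|\hat x^{k+1}-x^k\|\le C\Delta_m/\sqrt m=o(1)$, so $\tilde g^k=\nabla f(x^k)+o(1)$. When $\|x^k\|\le q$, (2.17) gives $-v^t\nabla f(x^k)\ge0.8\,q$, and then $-\tilde g^k$ lies in the convex cone $\{x;\ v^tx\ge q\|x\|/2\}$. Let $l$ be the first index, if any, with $\|\xi^l\|>q$. By (2.18) and $y^0=0$, this cone contains $y^l$. Hence $\psi_l\ge q^2/(2n)=\bar\psi$. The earlier points have norm at most $q\le1/10$ and satisfy (2.20) trivially.

So in both cases (2.20) holds for all $k\le\bar k$.

*c) Conclusion.* Suppose that $x^N$ is $\varepsilon(\eta)$-optimal. By (2.16) and (2.20), $\bar k<N$ and $\|x^N-x^{\bar k}\|\ge\eta$. Let $N'\le N$ be the first index after $\bar k$ with $\|x^{N'}-x^{\bar k}\|\ge\eta$.

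We have $\xi^{\bar k}\in\mathcal K$, $\|\xi^{\bar k}\|\ge\sqrt3/2$ and $\|g^k\|\le1.11$. Therefore

$$-(\xi^{\bar k})^tg^k\ge\big(\theta-\|Q\|-o(1)\big)\sqrt3/2\ge3\tau\|g^k\|.$$

For $\bar k\le k<N'$ we also have $\|x^k-\xi^{\bar k}\|\le\eta+o(1)\le2\tau$, so (2.3) holds. Proposition 2.1, applied to $x^{\bar k},\dots,x^{N'}$, gives $N\ge\kappa\,m^{1/(n-1)}$. □

*Remark 2.1:* With bounded radii and no linesearch, (2.8) shows at once that each step has length $O(m^{-1/2})$. Large radii and the linesearch remove that obstacle, but not the one expressed by (2.11).

## 3. THE MATCHING UPPER BOUND

We now show that the order in Theorem 2.1 cannot be increased for linear costs.

THEOREM 3.1: *Let $n\ge4$, $Q=0$, $c\ne0$ and $\|x^0\|<1$. For each $\beta>0$ there is $C$ such that, for all large $m$, with probability at least $1-\beta$,*
$$N_\varepsilon(x^0)\le C\,m^{1/(n-1)}\qquad\text{for all }\varepsilon>0.$$

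Thus, if $c^tx^0<0$, $x^0$ is not a multiple of $c$, and $\varepsilon$ is small and fixed, then $N_\varepsilon(x^0)$ has the exact order $m^{1/(n-1)}$ in probability.

We need the following result of Borgwardt [6]; see also [4, Theorem 14].

LEMMA 3.1: *For $m\ge n$, the orthogonal projection of $F$ on a fixed two-dimensional subspace has on average $O(n^2m^{1/(n-1)})$ vertices.*

Almost surely, any $n$ of the vectors $c,a_1,\dots,a_m$ are linearly independent, and no $n+1$ of the hyperplanes $z_j=0$ have a common point. We assume this, and also that $F$ is bounded, which holds w.h.p. by (2.7).

As in Megiddo and Shub [12], the search direction extends to the boundary. Let $B$ have rows $a_j^t$, put $Z(x):=\operatorname{diag}(z_j(x))$, and consider for $x\in F$ the system

$$B^t\lambda=-c,\qquad Bd=Z(x)^2\lambda.\tag{3.1}$$

A solution of the homogeneous system satisfies $\|Z\lambda\|^2=\lambda^tBd=0$. Then $\lambda$ is supported by the active constraints, whose normals are independent, so $\lambda=0$ and $d=0$. Hence (3.1) has a unique solution $(d(x),\lambda(x))$, continuous on $F$. On $\mathring F$ we have $d(x)=-M(x)^{-1}c$. On all of $F$,

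$$z_j(x+\alpha d(x))=z_j(x)\big(1-\alpha z_j(x)\lambda_j(x)\big).\tag{3.2}$$

At a vertex, $d(x)=0$. Conversely, if $d(x)=0$, then $\lambda(x)$ is supported by the active constraints, so $c$ is a combination of their normals and $x$ is a vertex.

Put $p^0:=x^0$. As long as $p^k$ is not a vertex, let $p^{k+1}$ be the last point of $F$ on the ray from $p^k$ along $d(p^k)$. By (3.2), active constraints remain active.

Almost surely, each of these steps adds exactly one active constraint. Indeed, fix distinct indices $j_1,\dots,j_k$. The point obtained by following $d$ to the hyperplanes $j_1,\dots,j_k$ in turn is a rational function of $(a_1,\dots,a_m)$, symmetric in the other $a_i$. Suppose that with positive probability it is defined and lies on a further hyperplane $z_i=0$. By analyticity on the connected manifold $S^m$, this holds almost surely, and by symmetry it holds for every such $i$. All $m>n$ hyperplanes would then meet, a contradiction. In particular $p^n$ is a vertex.

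PROPOSITION 3.1: *Let $p^n,p^{n+1},\dots,p^N$ be any path along edges of $F$ on which the cost strictly decreases. Then there are runs from $x^0$ with $x^N$ arbitrarily close to $p^N$.*

*Proof:* When a constraint is reached, we give it a slack that encodes the time at which it is to be left. For $j$ active at $p^k$, let $l(j,k)$ be the largest $l\le N$ such that $j$ is active at all of $p^k,\dots,p^l$. We construct points $x^{k+1}=x^k+\alpha_kd(x^k)$ of $\mathring F$, depending on a small $\eta>0$, such that as $\eta\to0$

$$x^k\to p^k,\qquad z_j(x^k)\sim\eta^{\,3^{l(j,k)}}\quad\text{for each }j\text{ active at }p^k.\tag{3.3}$$

This holds for $k=0$. Assume it for some $k<N$. Exactly one constraint $j'$ is active at $p^{k+1}$ and not at $p^k$. We choose $\alpha_k$ so that $z_{j'}(x^{k+1})=\eta^{\,3^{l(j',k+1)}}$.

If $k<n$, then $d(x^k)\to d(p^k)$, a positive multiple of $p^{k+1}-p^k$. So $\alpha_k$ has a finite positive limit, and $x^{k+1}\to p^{k+1}$. By (3.2), the slacks of the constraints active at $p^k$ are multiplied by $1+o(1)$.

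If $k\ge n$, exactly one constraint $i$ is active at $p^k$ and not at $p^{k+1}$. By (3.1),

$$0<-c^t(p^{k+1}-p^k)=\lambda_i(p^k)\,a_i^t(p^{k+1}-p^k),$$

so $\lambda_i(p^k)<0$. Put $\zeta:=z_i(x^k)\sim\eta^{3^k}$. The other constraints $j$ active at $p^k$ have $z_j(x^k)=O(\zeta^3)$. By (3.1), $a_j^td(x^k)/\zeta^2\to0$ for these $j$, while $a_i^td(x^k)/\zeta^2\to\lambda_i(p^k)$. Hence $d(x^k)/\zeta^2$ tends to a positive multiple of $p^{k+1}-p^k$. So $\alpha_k\zeta^2$ has a finite positive limit, and $x^{k+1}\to p^{k+1}$. By (3.2), the slacks of the constraints that remain active are multiplied by $1+O(\zeta)$.

In both cases $x^{k+1}\in\mathring F$ for small $\eta$, and (3.3) holds for $k+1$.

Finally, the length of $x^{k+1}-x^k$ in the norm defined by $M(x^k)$ is at least $1-z_{j'}(x^{k+1})/z_{j'}(x^k)$, which tends to $1$. Since the cost is linear, this step is an iteration of the algorithm with $\delta_k=(1+\delta)/2$ and a suitable $\rho_k=\gamma_k\ge1$. □

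*Proof of Theorem 3.1:* By Proposition 3.1, it suffices to join $p^n$ to the optimal vertex by a decreasing path of $O(1/h)$ edges. Let $j_1$ be the constraint active at $p^1$. Its facet contains $p^n$.

*a) Location of the facet.* We have $M(x^0)/m=H(x^0)+O(m^{-1/2})$ in probability, and $m^{-1/2}=o(h)$. Let $\bar u$ be the nonrandom point where the ray from $x^0$ along $-H(x^0)^{-1}c$ meets $S$. The crossing is transversal, so (2.7) gives $p^1=\bar u+o(h)$ in probability.

The vector $a_{j_1}$ maximizes $a_j^tp^1$, so it is the sample point nearest to $p^1/\|p^1\|$. For fixed $K$, the cap $D(\bar u,Kh)$ contains no sample point with probability at most $e^{-\kappa K^{n-1}}$. We can thus fix $K$ such that, for large $m$, with probability at least $1-\beta/3$,

$$\|a_{j_1}-\bar u\|\le(K+1)h.\tag{3.4}$$

*b) A path inside the facet.* If $x\in F$ and $z_j(x)=0$, then $\|x-a_j\|^2=\|x\|^2-1\le Ch^2\log^2m$. Under (3.4), the constraints that are active somewhere on the facet therefore have their normals in $D(\bar u,Ch\log m)$. By Markov's inequality, this cap contains w.h.p. at most $(\log m)^n$ sample points. The facet then has at most $(\log m)^{n^2}=o(1/h)$ vertices, and a decreasing path with $o(1/h)$ edges joins $p^n$ to its best vertex.

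*c) A path to the optimum.* Maximize $(sa_{j_1}-c)^tx$ over $F$, with $s$ decreasing from $+\infty$ to $0$. For large $s$ the solution is the best vertex of the facet. No vector $sa_{j_1}-c$ is a combination of $n-2$ normals, since $c$ is not a combination of $n-1$ of them. So each optimal face is a vertex or an edge, and no edge is orthogonal to $c$. The solutions thus form an edge path to the optimal vertex, with strictly decreasing cost. Its vertices project onto distinct vertices of the projection of $F$ on $\operatorname{span}(a_{j_1},c)$.

For each $j$, delete constraint $j$, project the resulting polyhedron on $\operatorname{span}(a_j,c)$, and let $V_j$ be the number of vertices of the projection. Restoring constraint $j$ intersects this projection with a half-plane. So our path has at most $V_{j_1}+2$ vertices. Given $a_j$, Lemma 3.1 applies to the other $m-1$ constraints and yields $\mathbb E[V_j\mid a_j]\le C/h$. Hence

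$$\mathbb E\sum_{j\in J(\bar u,(K+1)h)}V_j\le m\,\sigma\big(D(\bar u,(K+1)h)\big)\,\frac Ch\le\frac{C(K+1)^{n-1}}h.$$

Under (3.4), $V_{j_1}$ is a term of this sum. By Markov's inequality, the sum is $O(1/h)$ with probability at least $1-\beta/3$. □

*Remark 3.1:* These runs use advance knowledge of the path. They do not satisfy the growth condition (3.17) of [3] with a fixed constant, and are not proposed for computation. A particular step rule may be slower.

## 4. THE HYPOTHESES AND THE EARLIER RESULTS

We first show that the restriction on the dimension is necessary. For $n=2$, the convergence of the continuous trajectories used below goes back to Vanderbei [17].

THEOREM 4.1: *Let $n\in\{2,3\}$, $Q=0$, $c\ne0$, $\|x^0\|<1$ and $\varepsilon>0$. There is $K$, independent of $m$, such that $N_\varepsilon(x^0)\le K$ w.h.p.*

*Proof:* By Lemma 2.3 (i), $y$ is now a diffeomorphism from the open unit ball onto $\mathbb R^n$. The curve $x(s):=y^{-1}(y(x^0)-sc)$ solves $\dot x=-H(x)^{-1}c$ and tends to $-c/\|c\|$ as $s\to\infty$. Choose $\bar s>0$ with $c^tx(\bar s)<-\|c\|+\varepsilon/2$. For $K$ large, Euler's method with $K$ steps of size $\bar s/K$ stays in the open ball and ends at a point satisfying the same inequality.

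By (2.15), this remains true w.h.p. when $H$ is replaced by $M/m$. Each step then has length of order $\sqrt m$ in the norm defined by $M(x^k)$. So it is an iteration of the algorithm with $\delta_k=(1+\delta)/2$ and a suitable $\gamma_k$. Finally, the $a_j$ become dense in $S$, so $\inf_Ff\to-\|c\|$ in probability. □

*Remark 4.1:* The condition on the radii and the eigenvector condition in Theorem 2.1 (iii) are both needed. Since $M(0)/m\to I/n$, a radius slightly below $\sqrt{m/n}$ makes the first trust region almost equal to the unit ball, and one iteration reaches any fixed accuracy. If (A2) holds and $c$ is an eigenvector of $Q$, then $x^*=-c/\|c\|$. With a bounded radius the first direction then points asymptotically at $x^*$, and one linesearch is enough. The same happens in (ii) when $Q=0$ and $x^0$ is a multiple of $c$.

*Remark 4.2:* Equality constraints do not remove the lower bound. Restrict (P) to a fixed linear subspace $L$ of dimension at least two, and read $c$, $Q$, $g^k$ and the hypotheses for the restriction of $f$ to $L$. Then (2.1) becomes $M(x^k)(x^{k+1}-x^k)+\alpha_kg^k\perp L$. The proof of Lemma 2.2 uses only the products of this relation with $x$ and $d$, which lie in $L$. Also, $H(x)$ maps $L$ onto itself for $x\in L$, so (2.18) still holds with $\tilde g^k=g^k+o(1)$. Theorem 2.1 therefore holds in $L$, with the same exponent $1/(n-1)$.

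We end with the consequences for the rate and the experiments of Bonnans and Bouhtou.

*The rate.* Almost surely, at most $n$ constraints of (P) are active at any point. So the asymptotic factor given by [3, (2.11) and Remark 3.3] for a convergent run is at most $1-\delta^2/n$, whatever $m$. Theorem 2.1 limits any global version of this estimate. Suppose that, from a slow point and with probability bounded away from zero, some run satisfies
$$f(x^k)-\inf_Ff\le C_m\,r^k\qquad\text{for all }k,$$
with $r<1$ independent of $m$. Taking $k$ just below the lower bound shows that $C_m\ge\exp(\kappa\,m^{1/(n-1)})$ for large $m$.

*The experiments.* Result 2 of [3] was obtained with $100$ variables, on problems whose $j$-th inequality has initial slack $j$. Our theorems concern equidistant constraints and large $m$ at fixed $n$, so they do not contradict those measurements. They show that the observed insensitivity to $m$ does not extend to the spherical model. From the slow starting points of Theorem 2.1, no choice of radii and steps allowed there gives a smaller order in $m$ than the shadow vertex simplex method.
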